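# The Predictable Characteristics of a Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which characteristics of the conditional distribution of the next outcome can be predicted consistently for all stationary and ergodic time series. They are exactly the continuous functions of countably many Bayes risks. Each of them is predicted by minimizing a single loss with a combination of partitioning experts. For any other bounded real characteristic, not even the long run average can be estimated. The outcome space is an arbitrary standard Borel space, and only measurability is assumed of the characteristic and of the rules.

## 1 Introduction

Many universal prediction rules follow one recipe. One picks a loss whose minimizer is the quantity of interest, defines experts that look at a quantized finite past, and combines them according to their performance. Györfi and Schäfer [14] present this recipe for regression, pattern recognition and portfolio selection (see also Algoet [3], Györfi, Lugosi [12]). A forecaster may, however, want a conditional density, a rank correlation or a mixture proportion. How far does the recipe reach, and does some other method reach further?

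The known answers concern particular quantities. The conditional distribution can be learned in the weak topology (Ornstein [20], Algoet [2], Morvai, Yakowitz, Györfi [19]). Conditional means can be learned under moment conditions (Morvai, Weiss [18]), and conditional densities when the entropy rate is finite (Dębowski [8]). Marginal densities, in contrast, cannot be estimated from ergodic data (Adams, Nobel [1]).

General characterizations exist for neighboring questions. Ryabko [22] showed, for finite alphabets and logarithmic loss, that a class of processes that admits a consistent predictor also admits a consistent countable mixture. Blanchard and Jaillet [5] characterized the covariate processes that allow universal regression with metric losses. Ornstein and Weiss [21] proved that every consistently estimable isomorphism invariant of finite valued ergodic processes is a function of entropy. To our knowledge, no necessary and sufficient condition has been published for the predictability of a general characteristic.

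The purpose of this paper is to give such a condition. It shows that **the recipe is complete**: a characteristic that can be predicted by any rule can be predicted by combining experts under a suitable loss. Section 2 states the result and gives examples. Section 3 constructs the rules. Section 4 proves the converse, which is the main contribution.

## 2 Prediction for a General Characteristic

Let the outcomes take values in a standard Borel space $\mathcal Y$, for example $\mathbb R^d$, and let $\mathcal P$ be the standard Borel space of distributions on $\mathcal Y$. We write $\mu f=\int f\,d\mu$. A **characteristic** is a Borel map $T$ from $\mathcal P$ into a separable metric space $(\mathcal Z,d)$. Without loss of generality $d\le1$.

In the static problem one estimates $T(\mu)$ from an i.i.d. sample. Topological criteria for this go back to Le Cam and Schwartz [17] (see also Dembo, Peres [10]).

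For dependent data, let $\{(X_n,Y_n)\}_{-\infty}^\infty$ be stationary and ergodic. The side information $X_n$ takes values in a fixed standard Borel space, possibly a single point. Let $\mu_n$ be the conditional distribution of $Y_n$ given $(X_{-\infty}^n,Y_{-\infty}^{n-1})$. The predictor sees $(X_1^n,Y_1^{n-1})$ and has to guess $T(\mu_n)$. Almost sure convergence of the individual errors is unattainable even for conditional means (cf. Györfi, Morvai, Yakowitz [13]), so we use Cesàro consistency.

**Definition 1** *$T$ is **predictable** if there are measurable functions $g_n$ such that for every stationary and ergodic process*
$$\frac1n\sum_{t=1}^n d\big(g_t(X_1^t,Y_1^{t-1}),T(\mu_t)\big)\to0\quad a.s.$$

**Definition 2** *A **loss** is a countable family of Borel functions $\ell_a:\mathcal Y\to[0,\infty)$, each of them bounded. The indices $a$ are called actions. The **Bayes risk** and the excess risk are*
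$$r(\mu)=\inf_a\mu\ell_a,\qquad \Delta(a,\mu)=\mu\ell_a-r(\mu).$$

The bound may depend on the action. The three losses of [14] are of this form: squared loss on $[-B,B]$ with rational actions, $0-1$ loss, and the normalized logarithmic loss $\log(\max_jy^{(j)}/(b,y))$ with strictly positive rational portfolios $b$.

**Theorem 1** *For any characteristic $T$ the following are equivalent.*

*(a) $T$ is predictable.*

*(b) For every Lipschitz function $F:\mathcal Z\to[0,1]$ there are Borel functions $\varphi_n:\mathcal Y^n\to[0,1]$ such that $\mathbf E\varphi_n(Y_1^n)\to\mathbf EF(T(\mu_0))$ for all stationary and ergodic processes without side information.*

*(c) There are Bayes risks $r_1,r_2,\dots$ such that, whenever $r_k(\nu_i)\to r_k(\mu)$ for every $k$, we have $T(\nu_i)\to T(\mu)$.*

*(d) There are a loss and a map $\psi$ from its actions into $\mathcal Z$ such that, for every $\mu$, $\Delta(a_i,\mu)\to0$ implies $\psi(a_i)\to T(\mu)$.*

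*If $\mathcal Z=[0,1]$, it suffices to require (b) for $F(z)=z$.*

Condition (b) is very weak: it follows from the existence of randomized estimates of the average that are consistent in probability. Thus randomization, the mode of convergence and side information make no difference. Conditions (c) and (d) involve only distributions of a single outcome, and they are often easy to check.

**Example 1 (weakly continuous characteristics).** If $f$ is bounded and Borel, then $\mu f$ is a Bayes risk up to an additive constant. Countably many such integrals generate the weak topology. So every weakly continuous $T$ is predictable, which is the classical case.

**Example 2 (conditional density).** Fix $\lambda\in\mathcal P$ and a countable algebra $\mathcal A$ generating the Borel sets. Let $T(\mu)=p$ be the density of the absolutely continuous part of $\mu$, with a metric for convergence in $\lambda$-measure. For $A\in\mathcal A$ and $0<\gamma<1$,
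$$\int_Ap^\gamma d\lambda=\inf_s\Big\{\gamma\int_As^{\gamma-1}d\mu+(1-\gamma)\int_As^\gamma d\lambda\Big\},$$
where $s$ runs over the $\mathcal A$-simple functions with positive rational values. Here "$\le$" follows from concavity. For "$\ge$", truncate $p$ to $[1/K,K]$, put $s=K$ on a $\lambda$-null set carrying the singular part, approximate in $L_1(\mu+\lambda)$, and let $K\to\infty$.

These integrals are therefore Bayes risks. Their convergence for $\gamma=1/4$ and $\gamma=1/2$ gives weak convergence of $p_i^{1/4}$ in $L_2(\lambda)$ together with convergence of the norms, hence strong convergence. So $T$ is predictable.

The rule constructed below outputs values of $T$, which have integral at most one. By Scheffé's lemma, (d) then holds in $L_1(\lambda)$ at every $\mu\ll\lambda$. The proof in Section 3 thus gives Cesàro consistency in $L_1$ whenever $\mu_0\ll\lambda$ a.s., with no entropy condition.

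**Example 3 (mixture proportion).** The quantity
$$\max\{\kappa:\mu\ge\kappa\lambda\}=\inf_{A\in\mathcal A,\ \lambda(A)>0}\mu(A)/\lambda(A)$$
is a Bayes risk, so it is predictable. For $\lambda$ uniform on $[0,1]$ it is not even continuous in total variation. A uniformly bounded loss in (d) would force such continuity. Hence the bounds in Definition 2 must be allowed to depend on the action.

**Example 4 (contamination).** Every Bayes risk satisfies
$$(1-\epsilon)r(\mu)\le r((1-\epsilon)\mu+\epsilon\nu)\le\mu\ell_a+\epsilon\sup\ell_a .$$
For predictable $T$ it follows that $T((1-\epsilon)\mu+\epsilon\nu)\to T(\mu)$ as $\epsilon\to0$, uniformly in $\nu$. This excludes, for instance, the lower median. Together with Example 1 it shows that, for finite $\mathcal Y$, predictability is the same as continuity.

**Example 5 (Kendall's tau).** Let $\mathcal Y$ be uncountable, and let $T(\mu)$ be the probability that two independent draws from $\mu$ coincide. Take any Bayes risks $r_k(\mu)=\inf_a\mu\ell_{k,a}$. By separability of $\mathbb R^\infty$ there are $y$ and $y_i\ne y$ such that $\ell_{k,a}(y_i)\to\ell_{k,a}(y)$ and $r_k(\delta_{y_i})\to r_k(\delta_y)$ for all $k,a$. Put $\nu_i=(\delta_y+\delta_{y_i})/2$. Then
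$$\tfrac12\big(r_k(\delta_y)+r_k(\delta_{y_i})\big)\le r_k(\nu_i)\le\nu_i\ell_{k,a},$$
so $r_k(\nu_i)\to r_k(\delta_y)$. But $T(\nu_i)=1/2$ and $T(\delta_y)=1$, so $T$ is not predictable. On the diagonal of $\mathbb R^2$ Kendall's tau equals $1-T$. Hence, when ties are allowed, it is not predictable either, although i.i.d. data estimate it at rate $n^{-1/2}$.

## 3 Prediction for a General Loss: Combination of Experts

In this section we prove (c) $\Rightarrow$ (d) $\Rightarrow$ (a) $\Rightarrow$ (b). The experts are of the partitioning type used in [12], [14]. Since actions cannot be averaged here, we replace exponential weighting by a deterministic selection.

**Lemma 1** *Suppose that the losses of expert $j=1,2,\dots$ lie in a known interval $[0,b_j]$. There is a rule that selects an expert $j_t$ from the past losses, with $b_{j_t}\le b_1+t^{1/4}$, and has the following property. If the average loss of every expert $j$ converges to a limit $\lambda_j$, then the average loss of the rule has limit superior at most $\inf_j\lambda_j$.*

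**Proof.** Let $j_1=1$. Divide the remaining rounds into blocks $N<t\le2N$, $N=1,2,4,\dots$. Let $K_N$ be the largest $K\le N$ with $\max_{j\le K}b_j\le b_1+N^{1/4}$, so that $K_N\to\infty$. For $K\le K_N$, let $j(K)$ be the best of the first $K$ experts in rounds $1,\dots,N$, and let $\hat\lambda_K$ be its average loss in those rounds.

Let $A(t)$ be the total loss of the rule in rounds $N+1,\dots,t$. Say that level $K$ is crossed at time $t$ if
$$A(t)>\tau_K(t):=(t-N)\hat\lambda_K+N/K .$$
The rule follows $j(K)$ for the smallest level $K$ crossed so far in the block, and follows $j(K_N)$ if there is none. Note that
$$\tau_{K+1}(t)\le\tau_K(t)-\frac N{K(K+1)}.\tag{1}$$

Fix $K$, let $K_N>K$, and suppose that level $K$ is first crossed at time $t$. By (1), no smaller level is crossed before $t$, and level $K+1$ is first crossed at some $s\le t$. Then $A(s)\le\tau_{K+1}(s)+b_1+N^{1/4}$.

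In rounds $s+1,\dots,t$ the rule follows $j(K+1)$. Since the averages of the first $K+1$ experts converge, its loss there is $(t-s)\hat\lambda_{K+1}+o(N)$, uniformly in $s,t$. Hence $A(t)\le\tau_{K+1}(t)+o(N)$, which contradicts (1) for large $N$.

So level $K$ is crossed in only finitely many blocks. Summing over blocks bounds the limit superior by $\min_{j\le K}\lambda_j+2/K$. Let $K\to\infty$. □

**Proof of (c) $\Rightarrow$ (d).** We elicit each Bayes risk together with its minimizer, an idea from Frongillo and Kash [11]. Write $r_k(\mu)=\inf_j\mu\ell_{k,j}$ and rescale so that $\ell_{k,1}\le1/2$. For $s\in[0,1/2]$, the function $(1-s)\ell_{k,j}+s^2/2$ has integral
$$r_k(\mu)-\tfrac12r_k(\mu)^2+(1-s)\big(\mu\ell_{k,j}-r_k(\mu)\big)+\tfrac12\big(s-r_k(\mu)\big)^2.\tag{2}$$

Consider the sequences $(j_k,s_k)_{k\ge1}$ with rational $s_k\in[0,1/2]$ that equal $(1,0)$ for all large $k$. List them as $(j_k^a,s_k^a)_k$, $a=1,2,\dots$, so that each appears infinitely often. Put
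$$\ell_a=\frac1a+\sum_k2^{-k}\Big((1-s_k^a)\ell_{k,j_k^a}+\tfrac12(s_k^a)^2\Big).$$
By (2), this loss has Bayes risk $\sum_k2^{-k}(r_k-r_k^2/2)$, and
$$\Delta(a,\mu)\ge1/a+\tfrac12\|s^a-\mathbf r(\mu)\|^2,$$
where $\mathbf r=(r_1,r_2,\dots)$ and $\|s\|^2=\sum_k2^{-k}s_k^2$.

Choose $\nu_a$ minimizing $\|s^a-\mathbf r(\nu)\|$ over $\nu$ up to an error $1/a$, and set $\psi(a)=T(\nu_a)$. Then
$$\|\mathbf r(\nu_a)-\mathbf r(\mu)\|\le2\|s^a-\mathbf r(\mu)\|+1/a .$$
The right hand side tends to zero with $\Delta(a,\mu)$, so (d) follows from (c). □

**Proof of (d) $\Rightarrow$ (a).** In both observation spaces take nested finite partitions that generate the Borel sets, and let $G_k$ denote the corresponding quantizers. An expert of order $k$ assigns an action to each value of $(G_k(X_{t-k}^t),G_k(Y_{t-k}^{t-1}))$, and plays a fixed action for $t\le k$. There are countably many experts. Each has bounded losses, whose averages converge a.s. to a constant $\lambda_j$ by the ergodic theorem.

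Number the actions, and let $\mathcal G_k$ be generated by the quantized context of order $k$ at time $0$. For every $m$, martingale convergence gives
$$\inf_j\lambda_j\le\mathbf E\min_{a\le m}\mathbf E\{\ell_a(Y_0)|\mathcal G_k\}\to\mathbf E\min_{a\le m}\mu_0\ell_a\qquad(k\to\infty).$$
Hence $\inf_j\lambda_j\le\mathbf Er(\mu_0)$.

Let $a_t$ be the action of the expert selected by Lemma 1. The martingale differences $\ell_{a_t}(Y_t)-\mu_t\ell_{a_t}$ are $O(t^{1/4})$, so their averages tend to zero a.s. (Chow [7]). Lemma 1 and the ergodic theorem for $r(\mu_t)$ now yield
$$\frac1n\sum_{t=1}^n\Delta(a_t,\mu_t)\to0\quad a.s.$$

Predict $g_t=\psi(a_t)$. Given $\epsilon>0$, the Borel function
$$\eta(\mu)=\inf\{\Delta(a,\mu):d(\psi(a),T(\mu))>\epsilon\}$$
is positive by (d). For any $\gamma>0$,
$$d(g_t,T(\mu_t))\le\epsilon+I_{\{\eta(\mu_t)<\gamma\}}+\Delta(a_t,\mu_t)/\gamma .$$
So the average error has limit superior at most $\epsilon+\mathbf P\{\eta(\mu_0)<\gamma\}$ a.s. Let $\gamma\to0$ and then $\epsilon\to0$. □

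**Proof of (a) $\Rightarrow$ (b).** Use constant side information and take $\varphi_n=\frac1n\sum_{t\le n}F(g_t)$. The ergodic theorem and bounded convergence give the claim. □

**Remark.** The same rule tracks $T$ of the conditional distribution given the finite past. Indeed, let $\mu^{(k)}$ be the distribution of $Y_0$ given $\mathcal F_k=\sigma(X_{-k}^0,Y_{-k}^{-1})$. Every Bayes risk satisfies $\mathbf E\{r(\mu_0)|\mathcal F_k\}\le r(\mu^{(k)})\le\mu^{(k)}\ell_a$. So $T(\mu^{(k)})\to T(\mu_0)$ a.s. by martingale convergence and (c), and Breiman's generalized ergodic theorem [6] applies.

## 4 Prediction by Arbitrary Rules: Necessity of Bayes Risks

From now on there is no side information. It remains to prove the following result.

**Theorem 2** *Let $\chi:\mathcal P\to[0,1]$ and $\varphi_n:\mathcal Y^n\to[0,1]$ be Borel. Assume that $\mathbf E\varphi_n(Y_1^n)\to\mathbf E\chi(\mu_0)$ for all stationary and ergodic processes. Then $\chi$ satisfies condition (c).*

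This gives the last sentence of Theorem 1. It also gives (b) $\Rightarrow$ (c): apply it to $\chi=d(z,T(\cdot))$ for $z$ in a countable dense set, and pool the resulting Bayes risks.

If (c) fails, we shall find a set of processes in which both small and large values of $\mathbf E\chi(\mu_0)$ are dense. This contradicts Baire's theorem, as in [10], [17]. The difficulty is that a Borel function of several outcomes need not be continuous in any product topology. Each new block of data must therefore be chosen in view of the earlier ones, and the resulting process must still be stationary.

Let $\mathcal Y^*$ be the space of finite words, including the empty word $\emptyset$, and write $xy$ for concatenation. For a distribution $Q$ on $\mathcal Y^N$, let $Q_x\in\mathcal P$ be the conditional distribution of the letter following the initial word $x$. We take a version that is jointly Borel in $(Q,x)$, obtained as a limit along nested finite partitions. For Borel $c:\mathcal Y^*\times\mathcal P\to[0,1]$ and bounded Borel $f$ on $\mathcal Y^N$, define the **cost** and the **value** by
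$$C_c(Q)=\mathbf E_Q\sum_{t=0}^{N-1}c\big(Y_1^t,Q_{Y_1^t}\big),\qquad V_c(f)=\sup_Q\{Qf-C_c(Q)\}.$$
The cost is a Borel function of $Q$.

We need two lemmas. One is dynamic programming with Borel majorants, in the spirit of measurable gambling theory (Dellacherie, Meyer [9]).

**Lemma 2** *There are bounded Borel functions $u_t$ on $\mathcal Y^t$, $0\le t\le N$, with $u_0\le V_c(f)$, $u_N\ge f$ and*
$$\int u_{t+1}(xy)\,\mu(dy)\le u_t(x)+c(x,\mu)\qquad(t<N,\ x\in\mathcal Y^t,\ \mu\in\mathcal P).\tag{3}$$

**Proof.** Put $v_N=f$ and
$$v_t(x)=\sup_\mu\Big\{\int v_{t+1}(xy)\mu(dy)-c(x,\mu)\Big\}.$$
These functions are bounded, the sets $\{v_t>s\}$ are analytic, and universally measurable $\epsilon$-maximizers exist (Bertsekas, Shreve [4], Propositions 7.47, 7.48 and 7.50). Using the maximizers as conditional distributions shows that $v_0\le V_c(f)$.

We use the first reflection theorem (Kechris [16], 35.10), which states the following. Let $\Pi$ be a property of subsets of a Polish space such that $\{z:\Pi(A_z)\}$ is coanalytic for every analytic set $A$ in a product with another Polish space. Then every analytic set with property $\Pi$ is contained in a Borel set with property $\Pi$.

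Put $u_0=v_0$, and suppose that a bounded Borel $u_t\ge v_t$ has been found. Choose $K\ge\sup|v_{t+1}|$. For $A\subset\mathcal Y^t\times\mathcal Y\times[-K,K]$, let $\Pi(A)$ mean that, in outer measure,
$$(\mu\otimes\mathrm{Leb})(A_x)-K\le u_t(x)+c(x,\mu)\quad\text{for all }x,\mu .$$
The parameters for which a section of an analytic set has measure above a given level form an analytic set ([16], 29.26). So the reflection theorem applies to $\Pi$.

The analytic set $\{(x,y,s):s<v_{t+1}(xy)\}$ has property $\Pi$. Take a Borel superset $A$ with this property, and put $u_{t+1}(xy)=\mathrm{Leb}(A_{x,y})-K$. Then $u_{t+1}\ge v_{t+1}$ and (3) holds. □

The other lemma turns a transfinite sequence into a stationary one. It is related to Kanovei's dichotomy for Borel partial orders [15], but we need relations of all arities and give a direct proof. Let $\mathbb Z_2$ be the group of 2-adic integers. The map $\xi\mapsto\xi+1$ preserves its Haar measure and is ergodic.

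**Lemma 3** *Let $\Theta$ be a standard Borel space and let $B_k\subset\Theta^k$, $k\ge1$, be Borel. Suppose that points $\theta_\alpha$, indexed by the countable ordinals, satisfy $(\theta_{\alpha_1},\dots,\theta_{\alpha_k})\in B_k$ whenever $\alpha_1<\dots<\alpha_k$. Then there is a Borel map $\theta:\mathbb Z_2\setminus\mathbb Z\to\Theta$ such that*
$$(\theta(\xi),\dots,\theta(\xi+k-1))\in B_k\quad\text{for all }\xi,k.$$

**Proof.** Fix a Polish topology on $\Theta$. Give each $B_k$ a complete separable metric whose topology is finer than the inherited one ([16], 13.1). For an increasing tuple $(\alpha_0,\dots,\alpha_{n-1})$ and $p+k\le n$, call $(\theta_{\alpha_p},\dots,\theta_{\alpha_{p+k-1}})\in B_k$ its $(p,k)$-window.

Call a family of increasing tuples *large* if their first entries are unbounded among the countable ordinals. If a large family is split into countably many parts, then one part is large. We construct large families $\mathcal T_j$ of $2^j$-tuples such that

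1. corresponding windows of any two members of $\mathcal T_j$ are within distance $2^{-j}$;
2. every member of $\mathcal T_{j+1}$ is a concatenation of two members of $\mathcal T_j$.

Start from all 1-tuples if $j=0$, and from all increasing concatenations of two members of $\mathcal T_{j-1}$ otherwise. This family is large. By separability it splits into countably many parts with property 1. Let $\mathcal T_j$ be a large part.

Pick $s^j\in\mathcal T_j$. Let $\xi\notin\mathbb Z$, and let $p_j\in\{0,\dots,2^j-1\}$ be its residue modulo $2^j$. For fixed $k$ and large $j$ we have $p_j+k\le2^j$. The $(p_{j+1},k)$-window of $s^{j+1}$ is then the $(p_j,k)$-window of a member of $\mathcal T_j$. Hence the $(p_j,k)$-windows of the $s^j$ form a Cauchy sequence in $B_k$.

Let $\theta(\xi)$ be the limit for $k=1$. For $l<k$ and large $j$ the residue of $\xi+l$ is $p_j+l$. So the limit for general $k$ is $(\theta(\xi),\dots,\theta(\xi+k-1))$. □

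**Proof of Theorem 2.** Fix rationals $0\le\gamma_0<\gamma_1\le1$, and put
$$M_0=\{\chi\le\gamma_0\},\qquad M_1=\{\chi\ge\gamma_1\}.$$
It suffices to find countably many Bayes risks with respect to which no point of $M_0$ is the limit of a sequence in $M_1$. Indeed, pooling these over all $\gamma_0,\gamma_1$ makes $\chi$ upper semicontinuous, and the same argument applies to $1-\chi$. Assume that no such Bayes risks exist.

*Step 1: penalties.* A **risk field** is a function
$$H(x,\mu)=\inf_j\int\ell_j(x,y)\,\mu(dy),\qquad x\in\mathcal Y^*,$$
where $\ell_1,\ell_2,\dots$ are nonnegative Borel functions, each bounded. For a countable set $\mathcal H$ of risk fields, let $D_{\mathcal H}(x)$ be the set of $\mu\in M_0$ for which there are $\nu_n\in M_1$ with
$$H(x,\nu_n)\to H(x,\mu)\quad\text{for all }H\in\mathcal H .$$
By our assumption these sets are nonempty.

A function $c:\mathcal Y^*\times\mathcal P\to[0,1]$ is a **penalty** if $1-c$ is a risk field and, for some countable $\mathcal H$, we have $c(x,\mu)=0$ whenever $\mu\in D_{\mathcal H}(x)$. We say that $\mathcal H$ certifies $c$. Zero is a penalty, and so is the supremum of countably many penalties.

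We claim that for a penalty $c$ and a distribution $\pi$ on $\mathcal Y^m$,
$$c^\pi(x,\mu)=\int c(zx,\mu)\,\pi(dz)$$
is again a penalty. Let $\mathcal A$ be a countable generating algebra of $\mathcal Y^m$. If $H$ is a risk field and $A\in\mathcal A$, then
$$H^A(x,\mu)=\int_AH(zx,\mu)\,\pi(dz)$$
is a risk field. Its defining functions are $\sum_{j\le J}\int_{A_j}\ell_j(zx,y)\pi(dz)$, where $(A_j)$ runs over the finite $\mathcal A$-partitions of $A$. To see this, approximate the infimum over $j$ by a finite minimum, and the minimizing partition by sets of $\mathcal A$. In particular $1-c^\pi$ is a risk field. Also $\sqrt H=\inf_s(H/s+s)/2$, with $s$ positive and rational, is a risk field.

Let $\mathcal H$ certify $c$, and let $\mathcal H'$ consist of all $H^A$ and $(\sqrt H)^A$ with $H\in\mathcal H$, $A\in\mathcal A$. Let $\mu\in D_{\mathcal H'}(x)$, with corresponding sequence $\nu_n$. For $H\in\mathcal H$, the functions $z\mapsto\sqrt{H(zx,\nu_n)}$ converge weakly in $L_2(\pi)$ to $\sqrt{H(zx,\mu)}$, and their norms converge to its norm. So they converge strongly.

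Along a diagonal subsequence they converge $\pi$-a.e., simultaneously for all $H\in\mathcal H$. Thus $\mu\in D_{\mathcal H}(zx)$ for $\pi$-almost all $z$, and $c^\pi(x,\mu)=0$. This proves the claim.

For $i\in\{0,1\}$, define $c_{[i]}(x,\mu)=c(x,\mu)$ if $\mu\in M_i$, and $c_{[i]}(x,\mu)=1$ otherwise. This operation commutes with averaging, and
$$C_{c_{[i]}}(\pi\otimes Q)=C_{c_{[i]}}(\pi)+C_{c^\pi_{[i]}}(Q).\tag{4}$$

*Step 2: either of the two sets may be prescribed.* Let $V(f)$ be the infimum of $V_c(f)$ over all penalties. We show that for every penalty $c$,
$$V_{c_{[i]}}(f)\ge V(f),\qquad i=0,1.\tag{5}$$
Take the functions $u_t$ of Lemma 2 for $c_{[i]}$. Put
$$c'(x,\mu)=\Big(\int u_{t+1}(xy)\mu(dy)-u_t(x)\Big)^+\qquad(x\in\mathcal Y^t,\ t<N),$$
and $c'=0$ for longer words. By (3), $c'\le c_{[i]}\le1$. Taking $\mu=\delta_y$ shows that $1+u_t(x)-u_{t+1}(xy)\ge0$. This function and the constant $1$ exhibit $1-c'$ as a risk field.

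Let $\mathcal H$ certify $c$, and put $\mathcal H'=\mathcal H\cup\{1-c,1-c'\}$. Let $\mu\in D_{\mathcal H'}(x)$, with sequence $\nu_n\in M_1$. If $i=0$, then $c'(x,\mu)\le c(x,\mu)=0$. If $i=1$, then
$$c'(x,\mu)=\lim_nc'(x,\nu_n)\le\lim_nc(x,\nu_n)=c(x,\mu)=0 .$$
So $c'$ is a penalty. Telescoping gives $Qf\le Qu_N\le u_0+C_{c'}(Q)$ for all $Q$. Hence $V(f)\le V_{c'}(f)\le u_0\le V_{c_{[i]}}(f)$, which is (5).

*Step 3: the space of processes.* Fix a Polish topology on $\mathcal Y$. Refine the product topology of each $\mathcal Y^k$ to a Polish topology, with the same Borel sets, in which $\varphi_k$ is continuous ([16], 13.11). Give the set $\mathcal S$ of stationary laws the topology of weak convergence of all $k$-dimensional marginals in these refined spaces. The consistency equations between marginals are closed conditions, so $\mathcal S$ is Polish.

Choose bounded continuous functions $h_j$ on spaces $\mathcal Y^{k_j}$, $j=1,2,\dots$, such that the maps $P\mapsto Ph_j$ generate the topology of $\mathcal S$. Put
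$$\beta_j=k_j\sup|h_j|,\qquad S_Nh_j(y_1^N)=\sum_{t=0}^{N-k_j}h_j(y_{t+1}^{t+k_j}).$$
Extend $Ph$ and $S_Nh$ linearly to formal finite combinations $h$ of the $h_j$. Define
$$e(P)=\sup_h\Big\{Ph-\liminf_{N\to\infty}\frac{V(S_Nh)}N\Big\},$$
where $h$ runs over the combinations with rational coefficients. Since penalties are closed under countable suprema, there is one penalty $c^*$ such that
$$V_{c^*}(S_Nh)=V(S_Nh)\quad\text{for all such }h\text{ and all }N.\tag{6}$$

*Step 4: from blocks to an ergodic process.* Fix $i\in\{0,1\}$, $w\ge0$ and a Borel set $\Theta$ of distributions on $\mathcal Y^L$. Assume that
$$\text{for every penalty }c\text{ there is }Q\in\Theta\text{ with }C_{c_{[i]}}(Q)\le Lw.\tag{7}$$
We construct an ergodic $P'\in\mathcal S$ and a random element $\bar Q$ of $\Theta$ such that
$$e(P')\le w,\qquad P'\{\mu_0\notin M_i\}\le w,\qquad\Big|P'h_j-\frac{\mathbf E\,\bar QS_Lh_j}L\Big|\le\frac{\beta_j}L\quad\text{for all }j.\tag{8}$$

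Choose $Q^\alpha\in\Theta$ by recursion on the countable ordinals. At stage $\alpha$ apply (7) to the supremum of the penalties $(c^*)^\pi$, where $\pi$ runs over the countably many products $Q^{\alpha_1}\otimes\dots\otimes Q^{\alpha_k}$ with $k\ge0$ and $\alpha_1<\dots<\alpha_k<\alpha$. By (4), every $k$-tuple with increasing indices belongs to the Borel set
$$B_k=\{(Q^1,\dots,Q^k)\in\Theta^k:C_{c^*_{[i]}}(Q^1\otimes\dots\otimes Q^k)\le kLw\}.$$

Let $\theta$ be the map of Lemma 3. Let $\xi$ have Haar distribution, and put $\bar Q=\theta(\xi)$. Given $\xi$, draw the blocks $Z_n=Y_{nL+1}^{nL+L}$, $n\in\mathbb Z$, independently with distributions $\theta(\xi+n)$. The resulting law $R$ is invariant and ergodic under the shift by $L$, being a factor of the product of an ergodic system and an i.i.d. sequence. The average $P'$ of its $L$ shifts is stationary and ergodic. The last part of (8) holds because fewer than $k_j$ of the windows starting in a block leave that block.

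Given $\xi$, the distribution of $Y_1^N$ has $c^*$-cost at most $(N+L)w$. By (6),
$$\mathbf E_RS_Nh\le V(S_Nh)+(N+L)w$$
for every rational combination $h$. Since $\mathbf E_RS_Nh/N\to P'h$, we obtain $e(P')\le w$.

It remains to identify the conditional distributions. For a Borel set $A\subset\mathcal Y^L$, the ergodic theorem, applied on each residue class of $\xi$, gives
$$\frac1n\sum_{l=1}^nI_A(Z_{-l2^j})\to\mathbf E\{\bar Q(A)\mid\xi\bmod2^j\}\quad a.s.$$
The right hand side tends to $\bar Q(A)$ as $j\to\infty$. Thus $\bar Q$ is a.s. a function of $Y_{-\infty}^0$. Under $R$, the distribution of $Y_{t+1}$ given its infinite past is therefore $\bar Q_{Y_1^t}$ for $0\le t<L$.

The shifts of $R$ are all ergodic under the shift by $L$. Hence any two of them are either equal or mutually singular on the $\sigma$-field of the past. Mixing them therefore leaves these conditional distributions unchanged. Consequently
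$$P'\{\mu_0\notin M_i\}\le\mathbf E\,C_{c^*_{[i]}}(\bar Q)/L\le w,$$
and (8) is proved.

*Step 5: both kinds of processes are dense.* Put
$$\epsilon=(\gamma_1-\gamma_0)/3,\qquad\mathcal O=\{P\in\mathcal S:e(P)<\epsilon\}.$$
Since the sets $D_{\mathcal H}(\emptyset)$ are nonempty, (7) holds with $L=1$, $\Theta=\mathcal P$, $i=0$ and $w=0$. So $\mathcal O$ is nonempty.

Fix $P\in\mathcal O$ and $i\in\{0,1\}$. We show that every neighborhood of $P$ contains an ergodic $P'\in\mathcal O$ with $P'\{\mu_0\notin M_i\}<\epsilon$.

Choose $e(P)<w'<w<\epsilon$ and positive integers $J,K$. Write $z^P=(Ph_j)_{j\le J}$ and $h_u=\sum_{j\le J}u_jh_j$. The functions $u\mapsto V(S_Nh_u)/N$ are Lipschitz, uniformly in $N$. Applying the definition of $e(P)$ on a finite rational net, we find that for all large $N$,
$$V(S_Nh_u)/N\ge u\cdot z^P-w'\quad\text{for all }u\in[-K,K]^J.\tag{9}$$

Fix such an $N$. For a penalty $c$, let $\mathcal K_c\subset\mathbb R^{J+1}$ be the closure of the set of points
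$$\big((QS_Nh_j/N)_{j\le J},\ s\big),\qquad C_{c_{[i]}}(Q)/N\le s\le1,$$
where $Q$ runs over the distributions on $\mathcal Y^N$. These compact sets decrease as $c$ increases, so they form a downward directed family. Let $\mathcal K$ be their intersection.

For each $u\in[-K,K]^J$, (5) and (9) show that every $\mathcal K_c$ contains a point $(z,s)$ with
$$u\cdot(z-z^P)-s\ge-w'.$$
By compactness, so does $\mathcal K$. The minimax theorem gives a point in the convex hull of $\mathcal K$ with $s+K\|z-z^P\|_1\le w'$. Hence there are $(z^1,s^1),\dots,(z^m,s^m)\in\mathcal K$ whose average $(z,s)$ satisfies
$$s<w,\qquad\|z-z^P\|_1<1/K.$$

Let $c$ be any penalty. Choose $Q^1,\dots,Q^m$ in turn, where $Q^l$ approximates $(z^l,s^l)$ as a point of $\mathcal K_{c^\pi}$ with $\pi=Q^1\otimes\dots\otimes Q^{l-1}$. Put $L=mN$ and $Q=Q^1\otimes\dots\otimes Q^m$. If the approximations are close enough, then (4) gives $C_{c_{[i]}}(Q)\le Lw$, and
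$$|QS_Lh_j/L-Ph_j|\le1/K+\beta_j/N\qquad(j\le J).\tag{10}$$

So the set $\Theta$ of distributions satisfying (10) has property (7). Step 4 yields an ergodic $P'\in\mathcal O$ with $P'\{\mu_0\notin M_i\}<\epsilon$ and
$$|P'h_j-Ph_j|\le1/K+2\beta_j/N\qquad(j\le J).$$
Taking first $J$ and $K$, and then $N$, large enough places $P'$ in the given neighborhood.

*Step 6: the contradiction.* By ergodic decomposition and bounded convergence, the limit
$$\Phi(P)=\lim_nP\varphi_n$$
exists for every $P\in\mathcal S$. It is a pointwise limit of continuous functions on a Polish space. By Baire's theorem, its restriction to the closure of $\mathcal O$ has a point of continuity.

For ergodic $P$ we have $\Phi(P)=\mathbf E_P\chi(\mu_0)$. By Step 5, every open set meeting $\mathcal O$ contains a point of $\mathcal O$ with $\Phi\le\gamma_0+\epsilon$ and another with $\Phi\ge\gamma_1-\epsilon$. Thus the restriction has oscillation at least $\epsilon$ at every point. This contradiction proves Theorem 2, and with it Theorem 1. □
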